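\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

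\title{A polynomial risk gap for gradient flows in the\\ teacher--student training of artificial neural networks\\ with ReLU activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient flows (GFs) in the training of bias-free artificial neural networks (ANNs) with one hidden layer and rectified linear unit (ReLU) activation. The input is Gaussian and the target function is an arbitrary ANN of the same type. Both layers are trained, the output weights may have either sign, and there is neither a regularization term nor a skip connection. We prove that the risk of every GF trajectory, bounded or not, converges to zero once it has dropped below $(H+\kappa)^{-\fc}$. Here $H$ is the width, $\kappa$ is a condition number of the target function, and $\fc$ is an absolute constant. In particular, the threshold does not depend on the input dimension, and no critical point has a positive risk below it. We also show that polynomial decay in the width is unavoidable: for a fixed target function with two neurons there are critical points with risk of exact order $H^{-4}$.
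\end{abstract}

\tableofcontents

\section{Introduction}

The risk functions in the training of artificial neural networks (ANNs) with rectified linear unit (ReLU) activation have non-optimal critical points, even if the target function can be represented exactly. It is therefore a basic question how small the risk must be before a gradient flow (GF) is certain to drive it to zero. Jentzen \& Riekert \cite[Theorem 1.2]{JR} answered this for target functions $x\mapsto\alpha x+\beta$ on an interval $[a,b]$. For ANNs with $H$ hidden neurons they obtained the threshold
\[
\frac{\alpha^2(b-a)^3}{12(2\lfloor H/2\rfloor+1)^4},
\]
under the assumption that the trajectory is bounded if $H>1$. Their proof uses the explicit list of critical points in Cheridito et al.~\cite{CJR}. No such list is available for general target functions of several variables. In this article we show that a threshold of inverse polynomial size nevertheless exists throughout the standard teacher--student model, for every teacher, in every dimension, and for all trajectories.

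Non-global local minima in this model were found by Safran \& Shamir \cite{SS}, and Safran et al.~\cite{SYS} showed that local convexity and the Polyak--\L ojasiewicz inequality fail near global minima of overparametrized ANNs. The positive results closest to ours change the model. Zhou et al.~\cite{ZGJ} prove a gradient inequality below a width-independent threshold for the absolute value activation and non-negative output weights. Zhou \& Ge \cite{ZG} allow the ReLU activation and both signs, but they add a trainable affine term and weight decay and impose a non-degeneracy condition on the teacher; see \cite{AS} for another regularized setting. Such changes affect the landscape: Zimmermann et al.~\cite{ZGBL} construct local minima which persist at all large widths and which a linear skip connection removes. For special teachers we refer to \cite{XD} (one neuron, fixed output weights) and \cite{TXS} (linear functions). Finally, real algebraic and o-minimal methods give convergence of non-divergent trajectories to critical points \cite{EJRW} and, for smooth activations, a positive threshold for each fixed architecture \cite{KGDJ}, but no estimate for its size. We are not aware of an earlier polynomial threshold for general teachers in the unmodified model.

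Let $\sigma(t)=\max\{t,0\}$, let $|\cdot|$ be the Euclidean norm, and let $X$ be a standard normal random vector in $\R^d$. For $\theta=(w_1,\dots,w_H,v_1,\dots,v_H)\in(\R^d)^H\times\R^H=\R^{(d+1)H}$ the realization function and the risk are
\begin{equation}\label{eq:risk}
\cN^\theta(x)=\sum_{i=1}^Hv_i\,\sigma(w_i\cdot x),\qquad \cL(\theta)=\E\big[(\cN^\theta(X)-f(X))^2\big].
\end{equation}
As in \cite{JR}, the generalized gradient $\cG$ is formed with the left derivative of $\sigma$, so that
\begin{equation}\label{eq:grad}
\cG_{w_i}(\theta)=2v_i\,\E\big[(\cN^\theta-f)(X)\,\mathbf 1_{\{w_i\cdot X>0\}}X\big],\qquad
\cG_{v_i}(\theta)=2\,\E\big[(\cN^\theta-f)(X)\,\sigma(w_i\cdot X)\big].
\end{equation}
The function $\cG$ is measurable and locally bounded. A \emph{GF trajectory} is a continuous $\Theta\colon[0,\infty)\to\R^{(d+1)H}$ with $\Theta_t=\Theta_0-\int_0^t\cG(\Theta_s)\dd s$ for all $t$. By homogeneity, $\cL$ and $\cG$ are the same for every rotation invariant $X$ with $\E|X|^2=d$, for example for the uniform distribution on a suitable ball.

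The target function $f$ is the realization of an ANN of the same type and of any width. Since $2\sigma(t)=t+|t|$, this means that
\begin{equation}\label{eq:target}
2f(x)=\alpha\cdot x+\sum_{j=1}^kb_j\,|z_j\cdot x|
\end{equation}
with $k\ge0$, $\alpha\in\R^d$, $b_j\ne0$, and pairwise non-parallel unit vectors $z_j$. For $J\subseteq\{1,\dots,k\}$ let $V_J$ be the span of $\{z_j\colon j\in J\}$. We call $\kappa\in[2,\infty)$ a \emph{condition number} of $f$ if
\begin{enumerate}[label=(\Alph*)]
\item\label{A} $k\le\kappa$, $|\alpha|\le\kappa$, $\kappa^{-1}\le|b_j|\le\kappa$ for all $j$, and $|z_j\pm z_l|\ge\kappa^{-1}$ for all $j\ne l$,
\item\label{B} for all $J$, every $x\in V_J$ has a representation $x=\sum_{j\in J}c_jz_j$ with $\sum_{j\in J}|c_j|\le\kappa|x|$, and
\item\label{C} for all $J$ and $s\in\{-1,1\}^k$, the distance of $\alpha-\sum_{j=1}^ks_jb_jz_j$ to $V_J$ is $0$ or at least $\kappa^{-1}$.
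\end{enumerate}
These conditions hold for all sufficiently large $\kappa$, so they do not restrict $f$. They do not involve $d$. For example, $\max\{k,2\}$ is a condition number of $\sum_{j=1}^k\pm\sigma(x_j)$. Our main result reads as follows.

\begin{theorem}\label{thm:main}
There exists $\fc\in\N$ with the following property. Let $d,H\in\N$, let $f$ satisfy \eqref{eq:target}, let $\kappa$ be a condition number of $f$, let $\cL$ and $\cG$ be given by \eqref{eq:risk} and \eqref{eq:grad}, and let $\gamma=(H+\kappa)^{-\fc}$. Then
\begin{enumerate}[label=(\roman*)]
\item every $\theta$ with $\cL(\theta)\le\gamma$ satisfies $|\theta|\,|\cG(\theta)|\ge\gamma\,\cL(\theta)$,
\item every $\theta$ with $\cG(\theta)=0$ satisfies $\cL(\theta)=0$ or $\cL(\theta)>\gamma$,
\item every GF trajectory $\Theta$ with $\cL(\Theta_0)\le\gamma$ satisfies $\lim_{t\to\infty}\cL(\Theta_t)=0$, and
\item every GF trajectory $\Theta$ with $0<\cL(\Theta_0)\le\gamma$ satisfies for all $t>0$ that
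\begin{equation}\label{eq:rate}
\cL(\Theta_t)\le\min\bigg\{\cL(\Theta_0)\Big(1+\frac{\gamma\,\cL(\Theta_0)\,t}{|\Theta_0|^2}\Big)^{-\gamma/3},\ \frac{\sup_{s\le t}|\Theta_s|^2}{\gamma^2\,t}\bigg\}.
\end{equation}
\end{enumerate}
\end{theorem}

Items (i) and (ii) follow from Theorem~\ref{thm:ineq} below, and items (iii) and (iv) follow from Corollary~\ref{cor:flow}. The second result shows that, in contrast to the setting of \cite{ZGJ}, the threshold must decay polynomially in the width. In particular, $\fc\ge4$.

\begin{theorem}\label{thm:example}
There exists $C\in(0,\infty)$ such that for all $d\ge2$, all $H\ge C$, and the target function $f(x)=\sigma(x_1)-\sigma(x_2)$ there exists $\theta\in\R^{(d+1)H}$ with
\[
\cG(\theta)=0\qquad\text{and}\qquad C^{-1}H^{-4}\le\cL(\theta)\le CH^{-4}.
\]
\end{theorem}

We have not computed $\fc$, and we do not know whether $4$ is the optimal exponent of $H$. We do not claim that the critical points in Theorem~\ref{thm:example} are local minima. Our proof uses rotation invariance, and it does not cover ANNs with biases on a cube, which is the setting of \cite{JR}.

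The idea of the proof is as follows. The residual $2(\cN^\theta-f)$ is the sum of an even function $\nu$ and a linear function $m\cdot x$. With a skip connection one would have $m=0$ at critical points. Without it, the ANN must build the linear part of $f$ from ReLU neurons, and this causes the small critical values in Theorem~\ref{thm:example}. We show that at an almost critical point with very small risk, $\nu$ splits into small clusters of almost parallel neurons which hardly interact. We then compare the effects of rescaling, dilating, and shifting these clusters and reach a contradiction. Finding such clusters by the pigeonhole principle on scales would cost a factor exponential in $H$. We avoid this loss by a positivity property of a singular weight, which can be summed over arbitrarily placed neurons.

Sections~\ref{sec:reg}--\ref{sec:clusters} contain the analytic tools: a duality estimate, the bound which decouples the clusters, and the identities for a single cluster. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and Theorem~\ref{thm:example} in Section~\ref{sec:example}.

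\section{Regularity properties of residuals of ANNs}\label{sec:reg}

In this section we regard the even part of a residual as a functional on functions on the sphere. Lemmas~\ref{lem:holder} and~\ref{lem:dual} show that its $L^2$-norm is, up to polynomial factors, dual to a $C^{1,1/2}$-norm of Whitney type. No separation of the neurons and no bound on the weights is needed for this. Subsection~\ref{sub:products} collects elementary facts on products and kernels.

\subsection{Mathematical framework for residuals}

\begin{setting}\label{set}
Let $h\in[4,\infty)$ and $d\in\N\cap[2,h]$, and let $S$ be the unit sphere of $\R^d$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and the norm of $L^2$ with respect to the standard normal distribution. The letter $C$ denotes absolute constants, which may change from line to line, and $A\lesssim B$ means $A\le h^CB$.

A \emph{test function} is an even $\varphi\in C^1(S)$. We write $\nabla_S$ for the derivative on $S$ and $\nabla\varphi(p)=\nabla_S\varphi(p)+\varphi(p)p$ for the gradient of the $1$-homogeneous extension of $\varphi$. For $E=-E\subseteq S$, an odd $F\colon E\to\R^d$, and $a\in\{\frac12,1\}$ let $\|F\|_{a,E}$ be the smallest $\Lambda\in[0,\infty]$ such that for all $p,q\in E$
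\begin{equation}\label{eq:whitney}
|F(p)|\le\Lambda,\qquad|F(p)-F(q)|\le\Lambda|p-q|^a,\qquad|p\cdot(F(p)-F(q))|\le\Lambda|p-q|^{1+a}.
\end{equation}
Put $\|\varphi\|_{a,E}=\|\nabla\varphi\|_{a,E}$ and $\|\varphi\|_a=\|\varphi\|_{a,S}$.

A \emph{configuration} is a set $E=-E\subseteq S$ with at most $2h$ elements. Let $\cM(E)\subseteq L^2$ consist of the functions
\[
\omega(x)=\textstyle\sum_p\sgn(p\cdot x)\,\omega_p\cdot x,\qquad\omega_p=-\omega_{-p}\in\R^d,
\]
where the sum contains one point of each antipodal pair of $E$. The vectors $\omega_p$ are determined by the jumps of the gradient of $\omega$. Put
\[
\omega[F]=\textstyle\sum_p\omega_p\cdot F(p),\qquad\omega[\varphi]=\omega[\nabla\varphi],\qquad|\omega|_*=\sup\{\omega[\varphi]\colon\|\varphi\|_1\le1\}.
\]
Let $\Pi_E$ be the orthogonal projection onto $\cM(E)$, let $\delta_p(x)=|p\cdot x|$, and for $g\in L^2$ let $\cK g(p)=(g,\delta_p)$.
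\end{setting}

We have $\delta_p[\varphi]=\varphi(p)$ and $\nabla\cK g(p)=\E[g(X)\sgn(p\cdot X)X]$. Hence
\begin{equation}\label{eq:pairing}
\omega[\cK g]=(\omega,g).
\end{equation}
For a test function $\varphi$ the quantity
\begin{equation}\label{eq:taylor}
p\cdot(\nabla\varphi(p)-\nabla\varphi(q))=\varphi(p)-\varphi(q)-(p-q)\cdot\nabla\varphi(q)
\end{equation}
is the line integral of $\nabla\varphi-\nabla\varphi(q)$ along a shortest arc from $q$ to $p$. Thus $\|\cdot\|_a$ is equivalent to the usual norm of $C^{1,a}(S)$. If the points of $E$ have mutual distances at least $\rho\in(0,1]$, then $\|F\|_{1/2,E}\le2\rho^{-3/2}\max|F|$.

\subsection{Duality between residuals and H\"older continuous gradients}

For $p,q\in S$ let $r_{p,q}(x)=|p\cdot x|-\sgn(q\cdot x)\,p\cdot x$.

\begin{lemma}\label{lem:holder}
Assume Setting~\ref{set} and let $g\in L^2$, $p,q\in S$. Then
\[
\|\cK g\|_{1/2}\lesssim\|g\|,\qquad\|r_{p,q}\|\lesssim|p-q|^{3/2},\qquad\|\cK r_{p,q}\|_1\lesssim|p-q|.
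\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
Let $W$ be the cone on which $p\cdot x$ and $q\cdot x$ have different signs. Its probability is at most $|p-q|$, so $\E[|X|^2\mathbf 1_W]\le d\,|p-q|$. On $W$ we have $|p\cdot x|\le|p-q||x|$. Moreover, $r_{p,q}=2|p\cdot x|\mathbf 1_W$ almost everywhere and
\begin{equation}\label{eq:wedge}
\nabla\cK g(p)-\nabla\cK g(q)=2\,\E[g(X)\sgn(p\cdot X)X\mathbf 1_W].
\end{equation}
These facts and the Cauchy--Schwarz inequality give the first two claims. They also show that $|g(x)|\le|x|$ for all $x$ implies $\|\cK g\|_1\lesssim1$. This gives the third claim.
\end{proof}

\begin{lemma}\label{lem:dual}
Assume Setting~\ref{set}, let $E$ be a configuration, let $\omega\in\cM(E)$, and let $F\colon E\to\R^d$ be odd. Then $|\omega[F]|\lesssim\|\omega\|\,\|F\|_{1/2,E}$. In particular, $|\omega|_*\lesssim\|\omega\|$, and $\|\Pi_Eg\|\lesssim\|\cK g\|_{1/2,E}$ for all $g\in L^2$.
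\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We restrict $\omega$ to a random plane. Let $\Lambda=h^5$ and say that $x$ \emph{respects} $e$ if $\Lambda^{-1}|e|\le|e\cdot x|\le\Lambda|e|$. A standard normal vector fails to respect a given vector with probability at most $2/\Lambda$.

Let $x,x',x''$ be independent and standard normal. From each antipodal pair of $E$ take the point $p$ with $p\cdot x'>0$, and put $\tilde p=p/(p\cdot x')$. Number these points $p_1,\dots,p_n$ so that $-\tilde p_j\cdot x$ is increasing. Put
\[
\beta_j=\textstyle\sum_{i\le j}\omega_{p_i}-\sum_{i>j}\omega_{p_i},\qquad\beta_j^\perp=\beta_j-(\beta_j\cdot x')\tilde p_j.
\]
The set of the $\tilde p_j$ depends only on $x'$, and the $\beta_j^\perp$ depend only on $(x,x')$. So with probability at least $7/8$ the vector $x'$ respects all $p_j$, both $x$ and $x''$ respect all $\tilde p_j$ and all $\tilde p_i-\tilde p_j$, and $x''$ respects all $\beta_j^\perp$. Since $\E[\omega(x+tx'+sx'')^2]=(1+t^2+s^2)\|\omega\|^2$, Markov's inequality allows us to fix such an outcome with
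\begin{equation}\label{eq:plane}
\int_{-1}^1\int_{-2\Lambda^2}^{2\Lambda^2}\omega(x+tx'+sx'')^2\dd t\dd s\lesssim\|\omega\|^2.
\end{equation}

Let $\ell_j=|p_j-p_{j+1}|$ for $j<n$ and $\ell_n=1$. The number $p_j\cdot(x+tx'+sx'')$ is positive exactly for $t>t_j(s)=-\tilde p_j\cdot(x+sx'')$. We have $|\tilde p_j-\tilde p_{j+1}|\ge\ell_j/\Lambda$. For $|s|\le1/(2\Lambda^2)$ it follows that $t_{j+1}(s)-t_j(s)\ge\ell_j/(2\Lambda^2)$ and $|t_j(s)|\le\Lambda^2+1$. For such $s$ and $t=t_j(s)+\lambda$ with $0<\lambda<\ell_j/(2\Lambda^2)$ we thus have
\[
\omega(x+tx'+sx'')=\beta_j\cdot(x+tx'+sx'')=\beta_j^\perp\cdot x+s\,\beta_j^\perp\cdot x''+\lambda\,\beta_j\cdot x'.
\]
Integrating the square over this rectangle of $(s,\lambda)$ and using \eqref{eq:plane} gives
\[
|\beta_j^\perp|\lesssim\ell_j^{-1/2}\|\omega\|\qquad\text{and}\qquad|\beta_j\cdot x'|\lesssim\ell_j^{-3/2}\|\omega\|.
\]
Summation by parts yields
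\[
2\omega[F]=\textstyle\sum_{j<n}\beta_j\cdot(F(p_j)-F(p_{j+1}))+\beta_n\cdot(F(p_n)+F(p_1)).
\]
Inserting $\beta_j=\beta_j^\perp+(\beta_j\cdot x')\tilde p_j$ and applying \eqref{eq:whitney} proves the first claim. The other two follow from $\|\varphi\|_{1/2}\le\sqrt2\|\varphi\|_1$ and $\|\Pi_Eg\|^2=(\Pi_Eg)[\cK g]$.
\end{proof}

\subsection{Products, cutoff functions, and regular kernels}\label{sub:products}

\begin{lemma}\label{lem:product}
Assume Setting~\ref{set}, let $Z\ne\emptyset$ be a configuration, let $D=\dist(\cdot,Z)$, $a\in\{\frac12,1\}$, $\rho\in(0,2]$, and let $\varphi$ be a test function with $\|\varphi\|_a<\infty$ and $\nabla\varphi|_Z=0$. Let $\psi$ be an even $C^2$-function on $\{0<D<2\rho\}$ with $|\nabla_S^l\psi|\le\Lambda D^{1/2-a-l}$ for $l\in\{0,1,2\}$. Then $\psi\varphi$ extends to a $C^1$-function on $\{D<2\rho\}$ with $\nabla(\psi\varphi)|_Z=0$, and
\[
\|\psi\varphi\|_{1/2,\{D\le\rho\}}\lesssim\Lambda\|\varphi\|_a.
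\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We may assume $\Lambda=\|\varphi\|_a=1$. Then $|\nabla\varphi|\le D^a$ and $|\varphi|\le D^{1+a}$. Since $\nabla(\psi\varphi)=\psi\nabla\varphi+\varphi\nabla_S\psi$, we get $|\psi\varphi|\le D^{3/2}$ and $|\nabla(\psi\varphi)|\le2D^{1/2}$. This gives the extension. By \eqref{eq:taylor} it also gives \eqref{eq:whitney} for pairs with $4|p-q|\ge\max\{D(p),D(q)\}$.

For any other pair in $\{D\le\rho\}$, the function $D$ is less than $2\rho$ and comparable to $D(p)$ on the shortest arc from $q$ to $p$. Over a subarc of length $\ell$ the gradient $\nabla(\psi\varphi)$ changes by at most $C(D^{1/2-a}\ell^a+D^{-1/2}\ell)\le C\ell^{1/2}$. Integration along the arc gives the third inequality in \eqref{eq:whitney}.
\end{proof}

For $P\subseteq S$ with at most $2h$ elements and $\tau\in(0,1]$, a \emph{$\tau$-cutoff of $P$} is a smooth $\chi\colon S\to[0,1]$ which equals $1$ near $P$, vanishes outside the $\tau/3$-neighborhood of $P$, and satisfies $|\nabla_S^l\chi|\lesssim\tau^{-l}$ for $l\le4$. One may take $1-\prod_{p\in P}(1-\chi_0(|u-p|^2/\tau^2))$ with a fixed bump function $\chi_0$.

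Let $R\colon S\times S\to\R$ be even in each variable. We call $R$ \emph{$\Lambda$-regular} if the mixed gradient $\nabla_1\nabla_2R$ is bounded by $\Lambda$, is $\Lambda$-Lipschitz in each variable, and has mixed differences over $\{p,q\}\times\{p',q'\}$ bounded by $\Lambda|p-q||p'-q'|$. Examples, with $\Lambda$ controlled by the corresponding norms, are $C^4$-functions and products $\varphi(u)\varphi'(u')$ of $C^{1,1}$ test functions. Applying the definition of $|\cdot|_*$ in one variable after the other gives
\begin{equation}\label{eq:regular}
\big\|u\mapsto\omega[R(u,\cdot)]\big\|_1\lesssim\Lambda|\omega|_*\qquad\text{and}\qquad|(\omega\otimes\omega)[R]|\lesssim\Lambda|\omega|_*^2.
\end{equation}

Let $\vartheta\in[0,\pi]$ be the angle between $u,u'\in S$ and let $K(u,u')=(\delta_u,\delta_{u'})$. The arc-cosine formula (see Cho \& Saul \cite{CS}) states that
\begin{equation}\label{eq:kernel}
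K(u,u')=\tfrac2\pi\big(\sin\vartheta+(\tfrac\pi2-\vartheta)\cos\vartheta\big),\qquad\nabla_1K(u,u')=\tfrac2\pi\big((\tfrac\pi2-\vartheta)u'+u\sin\vartheta\big).
\end{equation}
In particular, $K=\cos\vartheta+\frac2{3\pi}\vartheta^3+O(\vartheta^5)$. A smooth function of $\vartheta$ without linear and cubic Taylor terms is a smooth function of $|u-u'|$ without such terms. It is therefore $C^4$ near the diagonal of $S\times S$, with derivatives $\lesssim1$. This applies to
\begin{equation}\label{eq:R}
R_0=K-\tfrac2{3\pi}\sin^3\vartheta\qquad\text{and}\qquad R_1=\tfrac2\pi\big(\tfrac\pi2-\vartheta+\sin\vartheta\big)+\tfrac12K.
\end{equation}
Since $R_0$ is even in each variable, it is $C^4$ on all of $S\times S$.

\section{Weak norm estimates for residuals orthogonal to nearby neurons}\label{sec:decay}

The aim of this section is Proposition~\ref{prop:decay}. It bounds $|\omega|_*$ if $\omega$ is orthogonal to $\cM(Z)$ and all its neurons are close to $Z$. The exponent in this bound does not depend on the number or the arrangement of the points of $Z$, and this is why the threshold in Theorem~\ref{thm:main} is polynomial. We prove a positivity property for one weight in Lemmas~\ref{lem:psd} and~\ref{lem:accretive} and then test with the reciprocal of a sum of such weights. This device is modeled on Lieb's ionization bound for molecules \cite{Lieb}; see Chen \& Siedentop \cite{ChS} for related inequalities with power weights.

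\subsection{Positive semidefiniteness of a weighted cubic kernel}

For $\xi,\xi'$ in a Euclidean space let
\[
K_0(\xi,\xi')=|\xi-\xi'|^3-|\xi|^3-|\xi'|^3+3(|\xi|+|\xi'|)\,\xi\cdot\xi'.
\]
This kernel is symmetric, and $K_0(\xi,\xi')=O(|\xi|^2)$ as $\xi\to0$. For $\xi'\neq0$ the same bound holds for its gradient in $\xi'$.

\begin{lemma}\label{lem:psd}
The kernel $(|\xi|^{-1/2}+|\xi'|^{-1/2})K_0(\xi,\xi')$ is positive semidefinite on $\{\xi\ne0\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:psd}]
Let $x=|\xi|^2$ and $x'=|\xi'|^2$. The binomial series for $(x+x'-2\xi\cdot\xi')^{3/2}$ gives
\[
K_0=g_{3/2}+3(\xi\cdot\xi')\,g_{1/2}+g_{-1/2}\sum_{l\ge2}(-2)^l\binom{3/2}{l}(\xi\cdot\xi')^l(x+x')^{2-l},
\]
where
\[
g_{3/2}=(x+x')^{3/2}-x^{3/2}-x'^{3/2},\quad g_{1/2}=x^{1/2}+x'^{1/2}-(x+x')^{1/2},\quad g_{-1/2}=(x+x')^{-1/2}.
\]
The coefficients of the series are positive, and $\xi\cdot\xi'$ and $(x+x')^{-1}$ are positive semidefinite. By the Schur product theorem it suffices to treat $(x^{-1/4}+x'^{-1/4})g_b$ for $b\in\{\frac32,\frac12,-\frac12\}$. With $a=-b/2$ this kernel equals
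\[
(xx')^{b/2-1/8}F(\log(x/x')),\qquad\text{where}\quad F(\log x)=(x^{a-1/8}+x^{a+1/8})\,g_b(x,1).
\]
So it is enough to show that $F$ has a non-negative Fourier transform.

We have $g_b=|\Gamma(-b)|^{-1}\int_0^\infty e(tx)e(tx')t^{-b-1}\dd t$, where $e(t)=e^{-t}$ if $b=-\frac12$ and $e(t)=1-e^{-t}$ otherwise. For $\operatorname{Re}s=a\pm\frac18$, Fubini's theorem gives the absolutely convergent integral
\[
\int_0^\infty g_b(x,1)\,x^{s-1}\dd x=\frac{\Gamma(s)\Gamma(2a-s)}{|\Gamma(-b)|}.
\]
Hence the Fourier transform of $F$ at $y$ is a positive multiple of the real part of
\[
\Gamma(a+\tfrac18+iy)\,\overline{\Gamma(a-\tfrac18+iy)}.
\]
An argument of this number is $\int_{a-1/8}^{a+1/8}\operatorname{Im}(\Gamma'/\Gamma)(t+iy)\dd t$. Since $a\in\{-\frac34,-\frac14,\frac14\}$, we have $|\cos2\pi t|\le1/\sqrt2$ on the interval of integration. Therefore
\[
\Big|\operatorname{Im}\frac{\Gamma'}{\Gamma}(t+iy)\Big|\le\sum_{n\in\mathbb Z}\frac{|y|}{(t+n)^2+y^2}=\frac{\pi\sinh2\pi|y|}{\cosh2\pi y-\cos2\pi t}\le\sqrt2\,\pi.
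\]
The argument thus has modulus at most $\sqrt2\pi/4<\pi/2$, and the real part is positive.
\end{proof}

\subsection{Almost accretive operators associated to a neuron}

For a configuration $E$, a point $z\in E$, and a test function $\varphi$ put
\[
A_z(u)=(1-(z\cdot u)^2)^{-1/4}\qquad\text{and}\qquad T_z\varphi(u)=(z\cdot u)(\nabla\varphi(z)\cdot u).
\]
Then $\nabla T_z\varphi(z)=\nabla\varphi(z)$ and $\|T_z\varphi\|_1\lesssim|\nabla\varphi(z)|$. With $D_z=\dist(\cdot,\{\pm z\})$, the weight $A_z$ is comparable to $D_z^{-1/2}$ and satisfies $|\nabla_S^lA_z|\lesssim A_zD_z^{-l}$ for $l\le2$. For $\omega\in\cM(E)$ let $\omega^z$ be $\omega$ without its term at $\pm z$, and define $B_z\omega\in\cM(E)$ by
\[
(B_z\omega)[\varphi]=\omega^z[A_z(\varphi-T_z\varphi)].
\]
This is well defined because the right-hand side is a linear function of $\nabla\varphi|_E$.

\begin{lemma}\label{lem:accretive}
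Assume Setting~\ref{set}, let $E$ be a configuration, and let $z\in E$, $\omega\in\cM(E)$. Then $|B_z\omega|_*\lesssim\|\omega\|$ and $(B_z\omega,\omega)\ge-h^C\|\omega\|^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:accretive}]
Let $\|\varphi\|_1\le1$. By Lemma~\ref{lem:product} with $a=1$ and $\rho=2$, the function $A_z(\varphi-T_z\varphi)$ has vanishing gradient at $\pm z$ and satisfies $\|A_z(\varphi-T_z\varphi)\|_{1/2}\lesssim1$. So we may replace $\omega^z$ by $\omega$, and Lemma~\ref{lem:dual} gives the first claim.

For the second claim let $\xi(u)=(uu^\top-zz^\top)/\sqrt2\in\R^{d\times d}$, and write $\xi=\xi(u)$, $\xi'=\xi(u')$. In the Frobenius norm we have $|\xi-\xi'|=\sin\vartheta$ and $|\xi|^{-1/2}=A_z(u)$. By \eqref{eq:R},
\[
K(u,u')=\tfrac2{3\pi}K_0(\xi,\xi')+R(u,u'),\qquad R=R_0+\tfrac2{3\pi}\big(|\xi|^3+|\xi'|^3-3(|\xi|+|\xi'|)\,\xi\cdot\xi'\big).
\]
The kernel $R$ is $h^C$-regular, since $|\xi|^3$ and $|\xi|\xi$ are $C^{1,1}$. Split $\cK\omega(u)=\omega[K(u,\cdot)]$ accordingly as $\varphi_0+\varphi_1$. By \eqref{eq:regular} we have $\|\varphi_1\|_1\lesssim\|\omega\|$, and the first claim gives $|(B_z\omega)[\varphi_1]|\lesssim\|\omega\|^2$.

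The vanishing of $K_0$ at the origin shows that $\varphi_0$ is unchanged if $\omega$ is replaced by $\omega^z$, and that $T_z\varphi_0=0$. By symmetry,
\[
(B_z\omega)[\varphi_0]=\tfrac1{3\pi}(\omega^z\otimes\omega^z)\big[(A_z(u)+A_z(u'))K_0(\xi,\xi')\big].
\]
This kernel is $C^2$ for $u,u'\ne\pm z$, and $\omega^z$ is a limit of linear combinations of point evaluations, obtained from difference quotients. Lemma~\ref{lem:psd} thus gives $(B_z\omega)[\varphi_0]\ge0$. We conclude by \eqref{eq:pairing}.
\end{proof}

\subsection{An estimate which is uniform over all arrangements of neurons}

\begin{prop}\label{prop:decay}
Assume Setting~\ref{set}, let $0<\rho\le t\le1$, and let $Z\subseteq E$ be configurations such that every point of $E$ is within distance $\rho$ of $Z$. Let $\omega\in\cM(E)$ be orthogonal to $\cM(Z)$. Then every test function $\varphi$ with $\|\varphi\|_1<\infty$ satisfies
\[
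|\omega[\varphi]|\lesssim(\rho/t)^{1/4}\,\|\omega\|\,\big(\|\varphi\|_{1/2}+t^{1/2}\|\varphi\|_1\big).
\]
In particular, $|\omega|_*\lesssim\rho^{1/4}\|\omega\|$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
We may assume $Z\neq\emptyset$. By Lemma~\ref{lem:accretive} there is $1\le\Lambda\lesssim1$ such that the operator $B=\Lambda+t^{1/2}\sum_{z\in Z}B_z$ satisfies $(B\omega',\omega')\ge\|\omega'\|^2$ on the finite-dimensional space $\cM(E)$. So $B$ is invertible. Let $\omega'=B^{-1}\omega$, let $\Phi=\cK\omega$, and put
\[
\zeta=\Big(\Lambda+t^{1/2}\sum_{z\in Z}A_z\Big)^{-1}\quad\text{on }S\setminus Z.
\]
The orthogonality assumption means that $\nabla\Phi|_Z=0$. With $D=\dist(\cdot,Z)$ we have $|\nabla_S^l\zeta|\lesssim\zeta D^{-l}\lesssim(D/t)^{1/2}D^{-l}$ for $l\le2$. Lemmas~\ref{lem:holder} and~\ref{lem:product} show that $\zeta\Phi$ is a test function with $\nabla(\zeta\Phi)|_Z=0$ and
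\[
\|\zeta\Phi\|_{1/2,E}\lesssim(\rho/t)^{1/2}\|\omega\|.
\]
Since $T_z(\zeta\Phi)=0$ for all $z\in Z$, the definition of $B$ gives $(B\omega')[\zeta\Phi]=\omega'[\Phi]$. Indeed, at the points of $E\setminus Z$ the weights add up to $1/\zeta$, and the points of $Z$ contribute to neither side. Lemma~\ref{lem:dual} now yields
\[
\|\omega'\|^2\le(\omega,\omega')=\omega'[\Phi]=\omega[\zeta\Phi]\lesssim(\rho/t)^{1/2}\|\omega\|^2.
\]
Finally, $\omega[\varphi]=\Lambda\omega'[\varphi]+t^{1/2}\sum_{z\in Z}(B_z\omega')[\varphi]$, and we apply Lemmas~\ref{lem:dual} and~\ref{lem:accretive} to these terms. The last claim is the case $t=1$.
\end{proof}

\section{Pohozaev type identities for clusters of neurons}\label{sec:clusters}

In this section we show that separated clusters of neurons hardly interact if the weak norm $|\cdot|_*$ of the residual is small. We also compute the first variation of the squared $L^2$-norm when the neurons of one cluster move along a vector field, in the spirit of Pohozaev's identity \cite{Po}.

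Let $E$ be a configuration and let $0<\tau\le(8h)^{-2}$. Join $p,q\in E$ by an edge if $|p-q|<\tau$. The connected components have diameter at most $2h\tau$ and come in antipodal pairs. We choose one component from each pair and call the chosen components the \emph{$\tau$-clusters} of $E$.

\begin{prop}\label{prop:cluster}
Assume Setting~\ref{set}, let $E$ be a configuration, and let $0<\tau\le(8h)^{-2}$. For every $\tau$-cluster $\Omega$ let $\nu_\Omega=\sum_{p\in\Omega}\nu_p\delta_p$ with $\nu_p\in\R$. Let $\nu=\sum_\Omega\nu_\Omega$, and for $Y\colon\Omega\to\R^d$ put
\[
\cE_\Omega=\|\nu_\Omega\|^2,\qquad\cS_\Omega(Y)=\sum_{p\in\Omega}\nu_p\,Y(p)\cdot\nabla\cK\nu(p),\qquad\fe=\tau^{-C}|\nu|_*\|\nu\|,
\]
where $C$ is a sufficiently large absolute constant. Then for all $\Omega$, $c\in\Omega$, and $e,e'\in\R^d$ with $|e|,|e'|\le1$,
\begin{enumerate}[label=(\roman*)]
\item $\big|\|\nu\|^2-\sum_{\Omega'}\cE_{\Omega'}\big|\le\fe$, and $|(\nu-\nu_\Omega,\omega)|\le\tau^{-C}|\nu|_*\|\omega\|$ for all $\omega\in\cM(\Omega\cup-\Omega)$,
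\item $|\cS_\Omega(p)-\cE_\Omega|\le\fe$,
\item $|\cS_\Omega((e\cdot p)e')|\lesssim\cE_\Omega+\fe$,
\item $|\cS_\Omega(e)+\frac12(e\cdot c)\cE_\Omega|\lesssim\tau\cE_\Omega+\fe$, and
\item $\big|\cS_\Omega\big(\frac{e\cdot(p-c)}{e\cdot p}\,p\big)\big|\lesssim\sqrt\tau\,\cE_\Omega+\fe$ if $|e\cdot c|\ge\sqrt\tau$.
\end{enumerate}
Here the vector fields are written as expressions in the variable $p$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Let $\chi_\Omega$ be a $\tau$-cutoff of $\Omega$. Suppose that $R$ has derivatives up to order four bounded by $\tau^{-C}$ on the support of $\chi_\Omega\otimes\chi_{\Omega'}$. Extending $(\chi_\Omega\otimes\chi_{\Omega'})R$ evenly in both variables and applying \eqref{eq:regular} gives
\begin{equation}\label{eq:smooth}
\Big|\sum_{p\in\Omega,\,q\in\Omega'}\nu_p\nu_qR(p,q)\Big|\le\tau^{-C}|\nu|_*^2.
\end{equation}
If $\Omega\ne\Omega'$, then $|p\pm q|\ge\tau/3$ on this support, so $K$ is smooth there. The choice $R=K$ gives the first part of (i). The second part follows in the same way from the first estimate in \eqref{eq:regular} and Lemma~\ref{lem:dual}.

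The vector fields in (ii)--(v) are smooth on $\{|p-c|<4h\tau\}$, with derivatives up to order four bounded by $\tau^{-C}$. In (v) this uses $|e\cdot p|\ge\sqrt\tau/2$. By \eqref{eq:smooth} with $R=Y(p)\cdot\nabla_1K(p,q)$ we may therefore replace $\cK\nu$ by $\Phi_\Omega=\cK\nu_\Omega$ in the definition of $\cS_\Omega$. We do so for the rest of the proof. Then (ii) holds without error term.

For (iii), Gaussian integration by parts gives
\[
\cS_\Omega((e\cdot p)e')=\E[\nu_\Omega(X)\,\partial_e\nu_\Omega(X)\,e'\cdot X]=\tfrac12\E\big[\nu_\Omega(X)^2\big((e\cdot X)(e'\cdot X)-e\cdot e'\big)\big],
\]
and $\E[\nu_\Omega(X)^2|X|^2]=(d+2)\cE_\Omega$ by homogeneity.

Next, let $\psi$ be smooth on $\{|p-c|<4h\tau\}$ with $|\nabla_S^l\psi|\le\min\{\Lambda|p-c|^{-l},\tau^{-C}\}$ for $l\le2$. We claim that
\begin{equation}\label{eq:multiplier}
\Big|\sum_{p\in\Omega}\nu_p\psi(p)\Phi_\Omega(p)\Big|\lesssim\Lambda\cE_\Omega+\fe.
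\end{equation}
Extend $\psi$ evenly and write $\Phi_\Omega=(\Phi_\Omega-T_c\Phi_\Omega)+T_c\Phi_\Omega$. By Lemma~\ref{lem:product} with $Z=\{\pm c\}$ and $\rho=2h\tau$, together with Lemmas~\ref{lem:holder} and~\ref{lem:dual}, the first summand contributes $\lesssim\Lambda\cE_\Omega$. The second contributes the value of $\nu$ on the even extension of $\chi_\Omega\psi T_c\Phi_\Omega$, which is at most $\tau^{-C}|\nu|_*\|\nu_\Omega\|$. Since $\|\nu_\Omega\|\le\tau^{-C}\|\nu\|$ by (i), this proves \eqref{eq:multiplier}.

Item (v) is \eqref{eq:multiplier} for $\psi=e\cdot(p-c)/(e\cdot p)$, for which $\Lambda\lesssim\sqrt\tau$. For (iv) we use \eqref{eq:kernel}, the symmetry in $p$ and $q$, and \eqref{eq:R} to obtain
\[
\cS_\Omega(e)=\sum_{p,q\in\Omega}\nu_p\nu_q(e\cdot p)\tfrac2\pi\big(\tfrac\pi2-\vartheta+\sin\vartheta\big)
=\sum_{p,q\in\Omega}\nu_p\nu_q(e\cdot p)R_1(p,q)-\tfrac12\sum_{p\in\Omega}\nu_p(e\cdot p)\Phi_\Omega(p).
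\]
The first sum on the right is bounded by \eqref{eq:smooth} with $\Omega'=\Omega$. In the second we write $e\cdot p=e\cdot c+\psi(p)$ and apply \eqref{eq:multiplier} with $\Lambda\lesssim\tau$.
\end{proof}

\section{Convergence of the risk of GFs with small initial risk}\label{sec:main}

In this section we prove the gradient inequality in Theorem~\ref{thm:ineq} and deduce the statements on GFs in Corollary~\ref{cor:flow}. The splitting into an even and a linear part in Subsection~\ref{sub:split} and the use of a test function in Lemma~\ref{lem:heavy} follow Zhou et al.~\cite{ZGJ}; see also \cite{ZG,ZGBL}.

\subsection{Even and linear parts of the residual}\label{sub:split}

Let $d,H,f,\kappa$ be as in Theorem~\ref{thm:main}, fix $\theta$, and put $h=H+\kappa+1$. The numbers $\cL(\theta)$, $|\theta|$, and $|\cG(\theta)|$ do not change if we add an unused input coordinate or restrict to a subspace containing $\alpha$ and all $w_i$, $z_j$. So we may assume $2\le d\le h$ and use Setting~\ref{set}. For the indices $i$ with $v_iw_i\ne0$ put $a_i=v_i|w_i|$ and $u_i=w_i/|w_i|$. The other indices are ignored. Let
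\[
\nu=\sum_ia_i\delta_{u_i}-\sum_jb_j\delta_{z_j},\qquad m=\sum_ia_iu_i-\alpha,\qquad\Phi=\cK\nu,\qquad g(p)=\nabla\Phi(p)+m.
\]
Then $2(\cN^\theta-f)=\nu+m\cdot x$. Since $\nu$ is even, we have $\cG_{w_i}=\frac12v_ig(u_i)$ and $\cG_{v_i}=\frac12w_i\cdot g(u_i)$. Define $\eps,\Delta\ge0$ by
\begin{equation}\label{eq:eps}
\eps^2=4\cL(\theta)=\|\nu\|^2+|m|^2,\qquad\Delta=\sum_i|a_i||g(u_i)|\le2|\theta||\cG(\theta)|.
\end{equation}

\begin{lemma}\label{lem:heavy}
There is an absolute constant $C_0$ with the following property. Let $\omega$ be a sum of some of the terms $a_i\delta_{u_i}$ and $-b_l\delta_{z_l}$ which includes $-b_j\delta_{z_j}$, and assume $\|\omega\|\le h^{-C_0}$. Then $\omega$ includes a term $a_i\delta_{u_i}$ with $|a_i|\gtrsim1$ and $\dist(z_j,\{\pm u_i\})\lesssim\|\omega\|^{2/3}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
For $0<\ell\le1/\kappa$ let $\chi$ be an even $\ell$-cutoff of $\{\pm z_j\}$. Then $\|\chi\|_{1/2}\lesssim\ell^{-3/2}$, and $\chi(z_l)=0$ for $l\neq j$. Lemma~\ref{lem:dual} gives $|b_j|\le\sum|a_i|\chi(u_i)+h^C\ell^{-3/2}\|\omega\|$, with the sum taken over the terms of $\omega$. Choose $\ell$ so that the last term equals $1/(2\kappa)$, or let $\ell\to0$ if $\omega=0$. Then some $i$ has $\chi(u_i)>0$ and $|a_i|\ge1/(2\kappa H)$.
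\end{proof}

\subsection{A gradient inequality below a polynomial threshold}

\begin{theorem}\label{thm:ineq}
There exists $N\in\N$ such that for all $d,H,f,\kappa$ as in Theorem~\ref{thm:main}, $h=H+\kappa+1$, and all $\theta$ with $\cL(\theta)\le h^{-N}$ we have $|\theta||\cG(\theta)|\ge h^{-N}\cL(\theta)$.
\end{theorem}

Since $h\le(H+\kappa)^2$, this gives items (i) and (ii) of Theorem~\ref{thm:main} with $\fc=2N$.

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Suppose that there is a counterexample for every $N$. All objects, including $h$, now depend on $N$, and all statements refer to large $N$. With $\eta=h^{-N/4}$ we have by \eqref{eq:eps} that
\[
0<\eps\le\eta\qquad\text{and}\qquad\Delta\le\eta^2\eps^2.
\]
We write $A\ll B$ if for every $C$ we have $A\le h^{-C}B$ for all large $N$. Such bounds are always uniform in the neurons and clusters involved.

\medskip\noindent\emph{Step 1: Removal of neurons with a large gradient.}
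By Lemma~\ref{lem:heavy} there are for every $j$ an index $i$ and a sign $s_j$ with $|a_i|\gtrsim1$ and $|u_i-s_jz_j|\lesssim\eps^{2/3}$. Lemma~\ref{lem:holder} gives $|g(s_jz_j)|\lesssim\Delta+\eps^{4/3}\ll\eps$. Let
\[
I=\{i\colon|g(u_i)|\le\eta\eps\},\qquad P=\{u_i\colon i\in I\}\cup\{s_jz_j\colon j\le k\},\qquad\nu_1=\nu-\sum_{i\notin I}a_i\delta_{u_i}.
\]
Then $|g|\ll\eps$ on $P$, and $\|\nu-\nu_1\|\le\sum_{i\notin I}|a_i|\le\eta\eps$. Fix $M\in\N$, let $\rho=h^{-M}$, and let $Z$ be a maximal symmetric subset of $P\cup-P$ whose points have mutual distances at least $\rho$. Proposition~\ref{prop:decay} gives
\begin{equation}\label{eq:net}
|\nu_1-\Pi_Z\nu_1|_*\lesssim h^{-M/4}\eps,
\end{equation}
where the implicit constant does not depend on $M$.

\medskip\noindent\emph{Step 2: We have $|m|\ll\eps$ and $|\nu|_*\ll\eps$.}
Suppose that $|m|\ge h^{-C_1}\eps$ along a subsequence. Until this is refuted, implicit constants may depend on $C_1$, but not on $M$. For $p,q\in P$ we have $\nabla\Phi(p)-\nabla\Phi(-q)=g(p)+g(q)-2m$. Lemma~\ref{lem:holder} therefore gives $|p+q|\gtrsim1$. Using a cutoff of $P$, we find for every $e\in\R^d$ a test function $\varphi_e$ with $\varphi_e(u)=e\cdot u$ near $P$ and $\|\varphi_e\|_1\lesssim|e|$. With $\alpha_0=\alpha-\sum_js_jb_jz_j$ we have
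\[
|\nu_1[\varphi_e]-(\alpha_0+m)\cdot e|\le\eta\eps|e|.
\]
Lemma~\ref{lem:dual} gives $|\alpha_0|\lesssim\eps$. So $\alpha_0=0$ by \ref{C} with $J=\emptyset$, and $|m|^2\le\nu_1[\varphi_m]+\eta\eps^2$.

On $P$ we have $\nabla(\Phi+\varphi_m)=g$. Hence $\|\Phi+\varphi_m\|_{1/2,Z}\ll\eps$. For $\nu_2=\Pi_Z\nu_1$ this yields
\[
\nu_2[\varphi_m]=\nu_2[\Phi+\varphi_m]-(\nu_2,\nu-\nu_1)-\|\nu_2\|^2\ll\eps^2.
\]
Together with \eqref{eq:net} we get $|m|^2\lesssim h^{-M/4}\eps^2$. This is a contradiction for large $M$. Thus $|m|\ll\eps$.

It follows that $|\nabla\Phi|\ll\eps$ on $P$, and so $\|\Pi_Z\nu\|\ll\eps$ by Lemma~\ref{lem:dual}. Now \eqref{eq:net} gives $|\nu|_*\lesssim h^{-M/4}\eps$. Since $M$ is arbitrary, $|\nu|_*\ll\eps$.

\medskip\noindent\emph{Step 3: Identities for the clusters.}
Write $\max\{\eta,|m|/\eps,|\nu|_*/\eps\}=h^{-N'}$. Then $N'\to\infty$, and we put $\tau=h^{-\sqrt{N'}}\ll1$. Call a quantity \emph{negligible} if for every $C$ its modulus is at most $\tau^C\eps^2$ for large $N$, and write $A\approx B$ if $A-B$ is negligible. We apply Proposition~\ref{prop:cluster} to the configuration of all $\pm u_i$ and $\pm z_j$. The quantities $\Delta$, $|m|^2$, and $\fe$ are negligible. In particular, $\sum_\Omega\cE_\Omega\approx\eps^2$.

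By \ref{A}, a cluster contains at most one of the points $\pm z_j$. After changing the signs of some $z_j$, each $z_j$ lies in a cluster $\Omega_j$. For $\Omega=\Omega_j$ we put $c=z_j$ and $b_\Omega=b_j$. For any other cluster we pick $c\in\Omega$ and put $b_\Omega=0$. For every $i$ there is one sign $\varsigma_i$ such that $p_i=\varsigma_iu_i$ lies in a cluster. Put
\[
\mu_\Omega=\sum_{i\colon p_i\in\Omega}\varsigma_ia_i,\qquad y_\Omega=\sum_{i\colon p_i\in\Omega}a_iu_i,\qquad y_\Omega'=y_\Omega-\mu_\Omega c.
\]
Since $\nabla\Phi(p_i)=\varsigma_i(g(u_i)-m)$, every vector field with $|Y|\lesssim1$ satisfies
\begin{equation}\label{eq:force}
\cS_\Omega(Y)\approx-\sum_{i\colon p_i\in\Omega}\varsigma_ia_i\,Y(p_i)\cdot m-b_\Omega\,Y(c)\cdot\nabla\Phi(c).
\end{equation}
For $Y=p$ and $Y=p-c$, items (ii) and (iv) of Proposition~\ref{prop:cluster} give
\begin{equation}\label{eq:poho}
-y_\Omega\cdot m-b_\Omega\Phi(c)\approx\cE_\Omega\qquad\text{and}\qquad-y_\Omega'\cdot m\approx(\tfrac32+o(1))\cE_\Omega.
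\end{equation}
In particular $m\ne0$. Let $\hat m=m/|m|$. The choices $Y=(e\cdot(p-c))\hat m$ and $Y=(e\cdot p)\hat m$ and items (iii) and (iv) show that, up to negligible terms,
\begin{equation}\label{eq:size}
|y_\Omega'||m|\lesssim\cE_\Omega\quad\text{for all }\Omega,\qquad\qquad|y_\Omega||m|\lesssim\cE_\Omega\quad\text{if }b_\Omega=0.
\end{equation}

\medskip\noindent\emph{Step 4: Only teacher neurons almost orthogonal to $m$ matter.}
Let $J=\{j\colon|z_j\cdot\hat m|<\sqrt\tau\}$. We claim that $\cE_\Omega\approx0$ unless $\Omega=\Omega_j$ with $j\in J$.

If $|c\cdot\hat m|\ge\sqrt\tau$, take $Y=\frac{\hat m\cdot(p-c)}{\hat m\cdot p}\,p$. The right-hand side of \eqref{eq:force} is the same for this field and for $p-c$. So \eqref{eq:poho} and item (v) give $\cE_\Omega\lesssim\sqrt\tau\,\cE_\Omega$ up to a negligible term, and hence $\cE_\Omega\approx0$. If $|c\cdot\hat m|<\sqrt\tau$ and $b_\Omega=0$, take the constant field $Y=c-(c\cdot\hat m)\hat m$. Then \eqref{eq:force} gives $\cS_\Omega(Y)\approx0$, while item (iv) gives $\cS_\Omega(Y)\approx-(\frac12+o(1))\cE_\Omega$. This proves the claim. Consequently,
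\begin{equation}\label{eq:energyJ}
\sum_{j\in J}\cE_{\Omega_j}\approx\eps^2.
\end{equation}

By \eqref{eq:size} we have $|y_\Omega||m|\approx0$ if $b_\Omega=0$. Now let $\Omega=\Omega_j$ with $j\notin J$. Lemma~\ref{lem:heavy} for $\nu_\Omega$ gives an index $i$ with $|a_i|\gtrsim1$ and $|p_i-z_j|^{3/2}\lesssim\cE_\Omega^{1/2}$. Put $s_j'=\varsigma_i$. By Lemma~\ref{lem:holder},
\[
\Phi(z_j)\approx z_j\cdot\nabla\Phi(p_i)\approx-s_j'\,z_j\cdot m.
\]
Inserting this into \eqref{eq:poho} yields $(\mu_\Omega-s_j'b_j)\,z_j\cdot m\approx0$. Since $|z_j\cdot m|\ge\sqrt\tau|m|$, this and \eqref{eq:size} imply $|y_\Omega-s_j'b_jz_j||m|\approx0$.

\medskip\noindent\emph{Step 5: The balance of the linear parts.}
Let $\alpha'=\alpha-\sum_{j\notin J}s_j'b_jz_j$ and $\bar y=\sum_{j\in J}\mu_{\Omega_j}z_j\in V_J$. Since $\alpha=\sum_\Omega y_\Omega-m$, Step 4 shows that $|\alpha'-\bar y-\sum_{j\in J}y'_{\Omega_j}||m|\approx0$. By \eqref{eq:poho}, \eqref{eq:size}, and \eqref{eq:energyJ},
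\begin{equation}\label{eq:balance}
|\alpha'-\bar y||m|\lesssim\eps^2\qquad\text{and}\qquad(\alpha'-\bar y)\cdot m=-(\tfrac32+o(1))\eps^2.
\end{equation}
By \ref{B}, every $x\in V_J$ satisfies $|x\cdot m|\le\kappa\sqrt\tau|x||m|$. So \eqref{eq:balance} rules out $\alpha'\in V_J$, and \ref{C} gives $|\alpha'-\bar y|\ge1/\kappa$. Therefore
\begin{equation}\label{eq:msmall}
|m|\lesssim\eps^2.
\end{equation}
As $|\alpha'|\lesssim1$, we obtain $|\bar y||m|\lesssim\eps^2$ and then $|\bar y\cdot m|\ll\eps^2$. Summing \eqref{eq:poho} over the clusters $\Omega_j$ with $j\in J$ now gives
\begin{equation}\label{eq:wrongsign}
\sum_{j\in J}b_j\Phi(z_j)=(\tfrac12+o(1))\eps^2.
\end{equation}

\medskip\noindent\emph{Step 6: The terms in \eqref{eq:wrongsign} are essentially non-positive.}
Fix $j\in J$ and write $z=z_j$, $b=b_j$, $\Omega=\Omega_j$. We show that $b\Phi(z)\ll\eps^2$. Since $J$ has at most $h$ elements, this contradicts \eqref{eq:wrongsign}.

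Let $t=\eps^{2/3}$ and, from now on, $\rho=\tau^{1/6}t$. Go through the indices $i$ with $p_i\in\Omega$ in order of non-increasing $|a_i|$, and select the first point. For a later index let $D_i$ be the distance of $p_i$ to the points selected so far, and select $p_i$ if
\[
D_i\ge\rho\qquad\text{and}\qquad|a_i|D_i^{3/2}\ge\eta\eps.
\]
Let $Z$ now consist of the selected points and their antipodes. Lemma~\ref{lem:heavy} for $\nu_\Omega$ gives an index $i$ with $|a_i|\gtrsim1$ and $|p_i-z|\lesssim t$. Either $p_i$ is selected or $D_i\lesssim t$. In both cases there is a selected point $q=p_{i_0}$ with $|a_{i_0}|\gtrsim1$ and $|q-z|\lesssim t$.

We estimate $\nabla\Phi(p_i)=\varsigma_ig(u_i)-\varsigma_im$ on $Z$. For two different selected points we have $\min\{|a_i|,|a_l|\}\ge\eta\eps|p_i-p_l|^{-3/2}$, and hence $|g(u_i)|+|g(u_l)|\le\eta\eps|p_i-p_l|^{3/2}$. Also $|g(u_{i_0})|\lesssim\Delta$. By \eqref{eq:msmall} we have $|p\cdot m|\lesssim\sqrt\tau\,\eps^2$ for all $p\in\Omega$. Lemma~\ref{lem:dual} thus gives
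\begin{equation}\label{eq:projsmall}
\|\Pi_Z\nu\|\lesssim\|\Phi\|_{1/2,Z}\lesssim\eta\eps+\eps^2\rho^{-1/2}+\sqrt\tau\,\eps^2\rho^{-3/2}=\eps\,(\eta+t\tau^{-1/12}+\tau^{1/4})\ll\eps.
\end{equation}

Let $\omega=b\,r_{z,q}$ and $Q=1-\Pi_Z$. Then $Q\omega=bQ\delta_z$, and Lemma~\ref{lem:holder} gives $\|\omega\|+\|\cK\omega\|_{1/2}+t^{1/2}\|\cK\omega\|_1\lesssim\eps$. By \eqref{eq:pairing} we have $(\nu,\omega)=b\Phi(z)-b\,z\cdot\nabla\Phi(q)$, so that
\[
b\Phi(z)=b\,z\cdot\nabla\Phi(q)+(\Pi_Z\nu,\omega)+(\nu-\nu_\Omega,Q\omega)+(Q\nu_\Omega,\omega).
\]
The first term has modulus $\lesssim\Delta+\sqrt\tau\,\eps^2\ll\eps^2$. The second and third have modulus $\ll\eps^2$ by \eqref{eq:projsmall} and item (i) of Proposition~\ref{prop:cluster}.

For the last term write $\nu_\Omega=\nu'+\nu''-b\delta_z$, where $\nu'$ collects the terms $a_i\delta_{p_i}$ which are selected or have $D_i<\rho$. Each term of $\nu''$ has $|a_i|D_i^{3/2}<\eta\eps$, and $Q\delta_{p_i}=Qr_{p_i,p}$ for all $p\in Z$. So $\|Q\nu''\|\lesssim\eta\eps$ by Lemma~\ref{lem:holder}. It follows that $\|Q\nu'\|\le\|\nu_\Omega\|+\|Q\nu''\|+\|\omega\|\lesssim\eps$. Proposition~\ref{prop:decay}, applied to $Q\nu'$ and $\varphi=\cK\omega$, gives $|(Q\nu',\omega)|\lesssim\tau^{1/24}\eps^2$. Hence
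\[
(Q\nu_\Omega,\omega)=(Q\nu',\omega)+(Q\nu'',\omega)-\|Q\omega\|^2\ll\eps^2.
\]
Thus $b\Phi(z)\ll\eps^2$, which is the desired contradiction.
\end{proof}

\subsection{Convergence rates for possibly unbounded GF trajectories}

\begin{cor}\label{cor:flow}
Let $N$ be as in Theorem~\ref{thm:ineq}, let $\gamma=(H+\kappa)^{-2N}$, and let $\Theta$ be a GF trajectory with $\cL(\Theta_0)\le\gamma$. Then $\cL(\Theta_t)\to0$. If $\cL(\Theta_0)>0$, then \eqref{eq:rate} holds.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
The curve $\Theta$ is locally Lipschitz continuous. For every absolutely continuous real function $\phi$ we have $(\sigma\circ\phi)'=\mathbf 1_{\{\phi>0\}}\phi'$ almost everywhere. This and Fubini's theorem show that $L_t=\cL(\Theta_t)$ satisfies $L_t=L_0-\int_0^t|\cG(\Theta_s)|^2\dd s$; compare \cite[Lemma 3.1]{JR}. So $L$ is non-increasing, and it suffices to consider the times with $L_t>0$.

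At these times Theorem~\ref{thm:ineq} gives $\Theta_t\ne0$ and, almost everywhere,
\[
(1/L_t)'\ge\frac{\gamma^2}{|\Theta_t|^2}\qquad\text{and}\qquad(\log|\Theta_t|)'\le\frac{|\cG(\Theta_t)|}{|\Theta_t|}\le\frac{|\cG(\Theta_t)|^2}{\gamma L_t}=-\frac{(\log L_t)'}{\gamma}.
\]
The first inequality gives the second bound in \eqref{eq:rate}. With $x_t=L_0/L_t\ge1$, the second inequality gives $|\Theta_t|\le|\Theta_0|x_t^{1/\gamma}$. Inserting this into the first yields $(x_t^{1+2/\gamma})'\ge\gamma L_0/|\Theta_0|^2$. Since $1+2/\gamma\le3/\gamma$, the first bound in \eqref{eq:rate} follows.
\end{proof}

\section{Critical points with small positive risk}\label{sec:example}

In this section we prove Theorem~\ref{thm:example}. The residual of the critical point is a sawtooth function, as for the saddle points in Cheridito et al.~\cite{CJR}. Here the two teacher neurons take over the role of the endpoints of the interval, and the knots are not equidistant. Lemma~\ref{lem:saw} finds them by a fixed point argument. In this section $\asymp$ denotes equality up to absolute constant factors.

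\subsection{Construction of a sawtooth function}

Let $\varpi(t)=(1+t^2)^{-2}$. For $s\in[0,1]$ let $\phi_0(x)=1-x$ and $\phi_1(x)=x$ on $[0,1]$, and let $\phi_0(x)=0$ and $\phi_1(x)=(1+s-x)/s$ on $(1,1+s]$. For $a\in[-1,1]$ and $\ell\in[0,2]$ let $m_i$ and $\bar x_i$ be the mass and the barycenter of $\phi_i(x)\varpi(a+\ell x)\dd x$. Since $\phi_1/\phi_0$ is increasing, we have $\bar x_1>\bar x_0$. Thus
\[
\hat A=\frac1{m_0(\bar x_1-\bar x_0)}\qquad\text{and}\qquad\hat B=\frac1{m_1(\bar x_1-\bar x_0)}
\]
are positive continuous functions of $(a,\ell,s)$ on a compact set. If $s=0$, then $|\log(\hat B/\hat A)|\le C\ell$, because $\log\varpi$ is Lipschitz continuous.

For $\ell>0$ put $A=\hat A/\ell^2$ and $B=\hat B/\ell^2$. The \emph{block} on $[a,a+\ell]$ with tail $s$ is the function on $[a,a+(1+s)\ell]$ given by $\psi(a+\ell x)=B\phi_1(x)-A\phi_0(x)$. It rises from $-A$ to $B$ on $[a,a+\ell]$ and satisfies
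\begin{equation}\label{eq:block}
\int\psi\varpi\dd t=0\qquad\text{and}\qquad\int t\,\psi\varpi\dd t=1.
\end{equation}

\begin{lemma}\label{lem:saw}
For every sufficiently large $n$ there are $0<q_1<\dots<q_n<1$ and $s\in(0,1)$ with the following property. Consider the blocks $\psi_0,\dots,\psi_n$ on $[-q_1,q_1],[q_1,q_2],\dots,[q_n,1]$, where $\psi_n$ has tail $s$ and the others have tail $0$. Let $\ell_i,A_i,B_i$ be their data and let $S_i=(A_i+B_i)/\ell_i$. Then $\ell_i\asymp s\asymp1/n$ and
\begin{equation}\label{eq:match}
B_{i-1}=A_i\quad(1\le i\le n),\qquad\qquad\frac{2B_n}{s\ell_n}=S_0+2\sum_{i=1}^{n-1}S_i+\frac2\pi.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:saw}]
Let $\Sigma$ be the simplex of all $\ell\in[0,\infty)^{n+1}$ with $\ell_0/2+\ell_1+\dots+\ell_n=1$. A point $(\ell,s)\in\Sigma\times[0,1]$ determines the knots and hence numbers $\hat A_i,\hat B_i\asymp1$. Let $\tilde\ell\in\Sigma$ be the unique point with positive entries and $\hat B_{i-1}/\tilde\ell_{i-1}^2=\hat A_i/\tilde\ell_i^2$ for $1\le i\le n$. Put $\tilde S_i=(\hat A_i+\hat B_i)/\tilde\ell_i^3$ and
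\[
\tilde s=\min\bigg\{1,\ \frac{2\hat B_n/\tilde\ell_n^3}{\tilde S_0+2\sum_{i=1}^{n-1}\tilde S_i+2/\pi}\bigg\}.
\]
The map $(\ell,s)\mapsto(\tilde\ell,\tilde s)$ is continuous, so it has a fixed point by Brouwer's theorem. At this point $B_{i-1}=A_i$, and therefore $|\log(A_i/A_{i-1})|\le C\ell_{i-1}$. Hence all $A_i$ are comparable, and so are all $\ell_i$. It follows that $\ell_i\asymp1/n$ and $S_i\asymp n^3$. The quotient in the definition of $\tilde s$ is then $\asymp1/n$. For large $n$ it therefore equals $s$, which is the second equation in \eqref{eq:match}.
\end{proof}

\subsection{Verification of the critical point equations}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Unused input coordinates play no role, so let $d=2$. After a rotation and a multiplication of the target function and all output weights by $\sqrt2$, we may assume $f(x)=\sigma(x_1+x_2)-\sigma(x_2-x_1)$. Then
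\[
2f(x)=2x_1+|x_1+x_2|-|x_1-x_2|.
\]
Apply Lemma~\ref{lem:saw} with $n=\lfloor H/2\rfloor-1$, let $q_{n+1}=1+s\ell_n$, and define $\lambda\asymp n^{-4}$ by $\lambda(B_n/(s\ell_n)+S_n)=2$. Let $\psi$ be the odd function which equals $(-1)^{n-i}\lambda\psi_i$ on the domain of $\psi_i$ and vanishes on $[q_{n+1},\infty)$. This is consistent because $\psi_0$ is odd, and $\psi$ is continuous by \eqref{eq:match}.

Since $\psi$ is piecewise affine with compact support, we have $\psi(t)=\sum_qc(q)|t-q|$, where $2c(q)$ is the jump of $\psi'$ at $q$. The function $c$ is odd, and
\[
c(1)=-1,\qquad c(q_{n+1})=\frac{\lambda B_n}{2s\ell_n},\qquad c(q_i)=(-1)^{n-i}\lambda\,\frac{S_{i-1}+S_i}2\quad(1\le i\le n).
\]
For each $i\in\{1,\dots,n+1\}$ take the two neurons
\[
(w,v)=\big((-1)^{n-i}(1,q_i),\ c(q_i)\big)\qquad\text{and}\qquad(w,v)=\big(-(-1)^{n-i}(1,-q_i),\ -c(q_i)\big).
\]
If $H$ is odd, add the neuron $(w,v)=(0,0)$, whose components of $\cG$ vanish. In the notation of Subsection~\ref{sub:split} we then have $\nu(x)=\sum_qc(q)|x_1+qx_2|=|x_2|\,\psi(-x_1/x_2)$. With $e_1=(1,0)$, the definition of $\lambda$ and \eqref{eq:match} give
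\[
m=\Big(\lambda\sum_{i=1}^n(S_{i-1}+S_i)-\frac{\lambda B_n}{s\ell_n}-2\Big)e_1=-\frac{2\lambda}\pi e_1.
\]

Polar coordinates show that
\[
\|\nu\|^2=\frac2\pi\int\psi^2\varpi\dd t\qquad\text{and}\qquad\nabla\Phi(1,q)=\frac2\pi\int\sgn(q-t)\,\psi(t)\,(-t,1)\,\varpi(t)\dd t,
\]
where $\Phi$ is extended homogeneously. The points $\pm q_i$ divide the support of $\psi$ into $2n+1$ intervals. By \eqref{eq:block}, the integral of $\psi\varpi$ vanishes on each of them, and the integrals of $t\psi\varpi$ are $\lambda,-\lambda,\dots,\lambda$. Hence $\nabla\Phi(1,\pm q_i)=\pm(-1)^{n-i}\frac{2\lambda}\pi e_1$. As $\nabla\Phi$ is odd, we get $\nabla\Phi(w)+m=0$ for all non-zero neurons, and so $\cG(\theta)=0$. Finally, $A_i\asymp B_i\asymp n^2$ gives
\[
4\cL(\theta)=\|\nu\|^2+|m|^2\asymp\lambda^2n^4\asymp H^{-4}.\qedhere
\]
\end{proof}

\end{document}
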